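\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{On the square-root barrier for list recovery of randomly punctured codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lund and Potukuchi proved that a code $\C$ of relative distance $1-\delta$, randomly punctured to $O(\sqrt{\ell}\log|\C|)$ coordinates, is list recoverable with input lists of size $\ell$ and output lists of size $O(\ell)$, provided that $\delta\ell$ is small. We lower the exponent $1/2$ whenever $|\C|\le\delta^{-k}$ and $\ell\le\delta^{-\theta}$, where $k>1$ and $0<\theta<1$ are constants and $\delta$ is small enough. Any exponent above $(k-1)/(2k-1-\theta)$ suffices, for any fixed fraction of errors below $1$. This applies to Reed-Solomon codes of constant degree over every large finite field. For linear codes of arbitrary dimension and the same range of $\ell$, we obtain rate $\Omega(\ell^{-1/2})$, with no dependence on the alphabet size. Finally, we show that random Reed-Solomon codes over fields of order $q=3^s$ need $\Omega(\log^2q)$ evaluation points to expand sets of size $\Omega(q)$ by half the degree. This refutes a conjecture of Lund and Potukuchi over those fields.
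\end{abstract}

\section{Introduction}

In list recovery, we are given a few candidate symbols for each coordinate of a code, and we want few codewords to be consistent with most of these candidates. This paper asks how many random coordinates of a code must be kept to get this property, when only the size and the distance of the code are known.

Throughout, $\C\subset[q]^n$ is a code with $N\ge2$ codewords, any two of which agree in at most $\delta n$ coordinates, where $\delta>0$. Logarithms are natural.

\begin{definition}[List recoverability]
A code of length $m$ over $[q]$ is $(\rho,\ell,L)$-list recoverable if, for all sets $A_1,\dots,A_m\subseteq[q]$ of size at most $\ell$, at most $L$ codewords $x$ satisfy $x[i]\in A_i$ for at least $(1-\rho)m$ values of $i$.
\end{definition}

For $S\subseteq[n]$, the \emph{puncturing} $\C_S$ consists of the restrictions of the codewords to $S$. A \emph{random puncturing to length $m$} takes $S$ uniformly from $\binom{[n]}{m}$. Lund and Potukuchi~\cite{LP20} showed that length $O(\sqrt\ell\log N)$ gives output lists of size $(1+\alpha)\ell$, if $\rho<1-(1+\alpha)^{-1/2}$ and $\delta\ell$ is small. The square root comes from the birthday paradox. Our main result replaces it by a smaller power.

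\begin{theorem}\label{thm:simple}
For $0\le\rho<1$ and $0<\alpha,\epsilon\le1$ there is a constant $c$ with the following property. Let $\ell,m$ be positive integers and let $b\ge1+\epsilon$ be a real number such that
\begin{itemize}
\item $(c\,b^4\delta\ell)^b\le \ell\,N^{-1-\epsilon}$,
\item $c\,b^4\,\ell^{\frac{b-1}{2b-1}}\le m\le n$.
\end{itemize}
Then, with probability at least $1-1/N$, a random puncturing of $\C$ to length $m$ has $N$ codewords and is $\bigl(\rho,\ell,\frac{1+\alpha}{1-\rho}\ell\bigr)$-list recoverable.
\end{theorem}

In fact we prove an expansion property of the punctured code, with explicit constants; see Theorem~\ref{thm:main}.

To read the theorem, suppose that $N\le\delta^{-k}$ and $\ell\le\delta^{-\theta}$ for constants $k>1$ and $0<\theta<1$. The first condition then holds for any fixed $b>(k-\theta)/(1-\theta)$, once $\epsilon$ and then $\delta$ are small enough. So for every fixed $\gamma>0$ we may take
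\begin{equation}\label{eq:exponent}
m=O\Bigl(\ell^{\frac{k-1}{2k-1-\theta}+\gamma}\Bigr),\qquad\text{and}\qquad\frac{k-1}{2k-1-\theta}<\frac12 .
\end{equation}
The rate of the punctured code therefore improves on~\cite{LP20} by a power of $\ell$. For polynomials of degree at most one over $\F_q$, the limiting exponent is $2/5$ when $\ell\le\sqrt q$, and it tends to $1/3$ as $\theta\to0$.

The gain in the exponent shrinks as $b$ grows. For codes of arbitrary size we have the following simpler bound, which keeps the square root and improves the logarithm.

\begin{theorem}\label{thm:simple2}
For $0\le\rho<1$ and $0<\alpha\le1$ there is a constant $c$ with the following property. Let $H=\log N$. If $\C$ is linear of dimension $k$, we may instead take $H=k\log(1/\delta)$. Let $\ell,m$ be positive integers with
\[
\delta\ell\le\frac1c\qquad\text{and}\qquad\frac{c\sqrt\ell\,H}{\log(1/(\delta\ell))}\le m\le n .
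\]
Then, with probability at least $1-e^{-m/c}$, a random puncturing of $\C$ to length $m$ has $N$ codewords and is $\bigl(\rho,\ell,\frac{1+\alpha}{1-\rho}\ell\bigr)$-list recoverable.
\end{theorem}

Both theorems allow every error fraction $\rho<1$, and both proofs are elementary. Two limitations should be noted. When $\ell$ is a constant fraction of $1/\delta$, we do not improve the order of magnitude of the length in~\cite{LP20}, apart from the smaller choice of $H$ for linear codes. Also, we treat $\alpha$ as a constant, and our bounds grow faster than theirs as $\alpha\to0$.

\section{Background}

Here we place these results among earlier work. The central example is the degree-$d$ Reed-Solomon code, which consists of the evaluations on $\F_q$ of the polynomials of degree at most $d$. It has $N=q^{d+1}$ and $\delta=d/q$. We call a random puncturing of it a \emph{random Reed-Solomon code}. In this section $\rho$ and $\alpha$ are constants.

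By the Johnson bound, Reed-Solomon codes are list recoverable up to a rate of order $1/\ell$, whatever the evaluation set. Guruswami and Rudra~\cite{GR06} showed that some evaluation sets do no better. Rudra and Wootters~\cite{RW14} used random puncturing to pass the Johnson bound for list decoding, and Lund and Potukuchi did the same for list recovery.

\begin{theorem}[\cite{LP20}]\label{thm:LP}
For $0<\alpha<1$ and $0\le\rho<1-(1+\alpha)^{-1/2}$ there is a constant $c$ such that the following holds. If $\delta\ge2/q$, $c\le\ell\le1/(c\delta)$ and $c\sqrt\ell\log N\le m<n$, then a random puncturing of $\C$ to length $m$ is $(\rho,\ell,(1+\alpha)\ell)$-list recoverable with probability at least $1-e^{-m/c}$.
\end{theorem}

Later work went in two directions. Ferber, Kwan and Sauermann~\cite{FKS22} removed the logarithmic loss for list decoding over fields of polynomial size. Goldberg, Shangguan and Tamo~\cite{GST23} extended their method to list recovery, at rates below $1/\ell$.

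The second direction reaches higher rates over much larger fields. Guo, Li, Shangguan, Tamo and Wootters~\cite{GLSTW24} obtained Reed-Solomon codes of rate $\Omega(\ell^{-1/2})$, with $q$ exponential in $\ell$ and $m$. Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ26} obtained constant rate and output lists of size $\operatorname{poly}(\ell)$ for random linear codes and, through~\cite{LMS25}, for random Reed-Solomon codes. Hair and Sahai~\cite{HS26} showed that length $O(\log\ell\log\log\ell)$ suffices for random linear codes of fixed dimension over large prime fields, with the same output list size as ours. These last two results give far shorter codes than ours. However, they take a union bound over the patterns of agreement among more than $\ell$ codewords, and so they need a field of size at least exponential in $\ell$. This leaves the following question.

\medskip
\textbf{Question:} \textit{If the field size is polynomial in $\ell$, can a random Reed-Solomon code of rate $\ell^{-1/2+\Omega(1)}$ have output lists of size $O(\ell)$?}
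\medskip

To our knowledge this was open even for $d=1$. Part (a) below answers it for every constant degree.

\begin{corollary}\label{cor:RS}
Fix $0\le\rho<1$, $0<\alpha\le1$ and $\gamma>0$. In each of the following cases, a random degree-$d$ Reed-Solomon code over $\F_q$ of a suitable length $m$ is $\bigl(\rho,\ell,\frac{1+\alpha}{1-\rho}\ell\bigr)$-list recoverable.
\begin{enumerate}[(a)]
\item If $d\ge1$ and $0<\theta<1$ are fixed, $q$ is large and $\ell\le q^\theta$, then we may take $m=O\bigl(\ell^{\frac{d}{2d+1-\theta}+\gamma}\bigr)$. The failure probability is at most $q^{-d-1}$.
\item If $d\ge1$ is arbitrary and $q\ge c'd\ell^{1+\gamma}$ for a large constant $c'$, then we may take $m=O(d\sqrt\ell)$. The failure probability is $e^{-\Omega(m)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use (\ref{eq:exponent}) with $k$ slightly larger than $d+1$ and with $\theta$ slightly increased. For (b), use Theorem~\ref{thm:simple2} with $H=(d+1)\log(q/d)$, and note that $\log(q/d)\le(1+1/\gamma)\log(q/(d\ell))$.
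\end{proof}

Our proofs borrow several ideas. Theorem~\ref{thm:simple2} uses the birthday witness of~\cite{LP20}. It combines this with the observation, used in~\cite{FKS22,GST23}, that each agreement is very unlikely when $\delta$ is small. Its linear case exposes coordinates one at a time and tracks a dimension, in the spirit of~\cite{GZ23,AGL24}. Theorem~\ref{thm:simple} uses a small fingerprint to trap a bad set in a container, a method that goes back to Kleitman and Winston~\cite{KW82}. The way our containers evolve was suggested by bootstrap percolation~\cite{CFKR15} and by the balanced rooted trees of Bukh and Conlon~\cite{BC18}. The exponent has a counterpart in graph theory. Janzer, Sudakov and Tomon~\cite{JST22} find a subgraph of average degree $2b$ on roughly $Lm^{-b/(b-1)}$ vertices in any $L$-vertex graph of average degree $m$, and this quantity equals $m$ when $m=L^{(b-1)/(2b-1)}$. We do not use any of these results as a black box.

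\subsection{A quantitative summary of rate bounds}

The table lists sufficient lengths $m$ for random degree-$d$ Reed-Solomon codes with output lists of size $O(\ell)$. The rate is $(d+1)/m$, and $c$ denotes a large constant.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Source & Conditions & Length\\
\hline
Johnson bound & $q\ge cd\ell$ & $O(d\ell)$\\
\cite{LP20} & $q\ge cd\ell$, $\rho<1-2^{-1/2}$ & $O(d\sqrt\ell\log q)$\\
\cite{GLSTW24} & $q$ exponential in $\ell$ and $m$ & $O(d\sqrt\ell)$\\
Corollary~\ref{cor:RS}(b) & $q\ge cd\ell^{1+\gamma}$ & $O(d\sqrt\ell)$\\
Corollary~\ref{cor:RS}(a) & $d$ fixed, $q\ge\max(c,\ell^{1/\theta})$ & $O(\ell^{d/(2d+1-\theta)+\gamma})$\\
\hline
\end{tabular}
\end{center}

\subsection{Unbalanced expander graphs from codes}\label{sec:expanders}

Join each $x\in\C$ to the vertices $(i,x[i])$ of $S\times[q]$. This gives a bipartite graph of left degree $|S|$. Writing $D[i]=\{x[i]:x\in D\}$, a set $D\subseteq\C$ has $\sum_{i\in S}|D[i]|$ neighbors.

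\begin{definition}[Lossless puncturing]
A set $S\subseteq[n]$ is $(L,\eta)$-lossless if every $D\subseteq\C$ with $|D|\le L$ satisfies
\begin{equation}\label{eq:lossless}
\sum_{i\in S}|D[i]|\ge(1-\eta)|S||D| .
\end{equation}
A set $D$ for which (\ref{eq:lossless}) fails is called a violator.
\end{definition}

For fixed $d,\theta,\eta,\gamma$ and large $q$, Theorem~\ref{thm:main} shows that $O(L^{d/(2d+1-\theta)+\gamma})$ random evaluation points are $(L,\eta)$-lossless for the degree-$d$ Reed-Solomon code, with high probability, whenever $L\le q^\theta$.

A question of Guruswami, recorded in~\cite{LP20}, asks how many random points are needed at the endpoint $L=\Omega(q)$, with $\eta=1/2$. Lund and Potukuchi proved an upper bound of $O(\sqrt q\log q)$ and, for prime $q$, a lower bound of $\Omega(\log q)$. They conjectured that $O_d(\log q)$ points suffice. In Section~\ref{sec:upper} we show that $\Omega(\log^2q)$ points are necessary when $q$ is a power of a fixed prime power $p\ge3$.

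\section{Proofs of Theorems~\ref{thm:simple} and~\ref{thm:simple2}}

We prove two expansion statements, Theorems~\ref{thm:birthday} and~\ref{thm:main}, and deduce list recoverability at the end of the section.

Write $x\sim_iy$ if $x\ne y$ and $x[i]=y[i]$. For $D\subseteq\C$, let $D_i$ be the set of $x\in D$ such that $x\sim_iy$ for some $y\in D$. Then $|D_i|\ge|D|-|D[i]|$. By cyclically permuting each class of codewords in $D_i$ that share their $i$th symbol, we fix a permutation $\phi_i$ of $D_i$ with $x\sim_i\phi_i(x)$ for all $x\in D_i$.

\subsection{A sketch of the proof}

Suppose that $b$ is an integer, and ignore constant factors. Let $D$ be a violator of size $L$, so that a typical element of $D$ collides with about $m$ others on $S$. We can afford a union bound over sets $R$ of about $m$ codewords, which we call roots. If $m\gg\sqrt L$, then random roots from $D$ collide with each other on many coordinates. This is the argument of~\cite{LP20}, and it fails for smaller $m$.

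We look instead at the set $Y$ of all codewords that collide with a root. It contains a fraction $\kappa=m^2/L$ of $D$. On the other hand, after discarding a few atypical coordinates, it contains only a fraction $m^2\delta$ of $\C$. So $D$ is denser in $Y$ than in $\C$, by a factor $1/(\delta L)$. We repeat this $b$ times with fresh roots and fresh coordinates. We can keep going as long as $m$ elements of $D$ survive, that is, if $L\kappa^b\ge m$. This is the condition $m\ge L^{(b-1)/(2b-1)}$. At the end the density of $D$ is $(L/N)(\delta L)^{-b}$, which is a contradiction if it exceeds $1$.

For fractional $b$, we sometimes replace $Y$ by the set of all codewords that collide with an element of $Y$. This multiplies the number of surviving elements of $D$ by about $m$, and so undoes $b-1$ steps. In effect, we count steps modulo $b$.

\subsection{The birthday bound}

We make no attempt to optimize the constants in this section.

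\begin{theorem}\label{thm:birthday}
Let $0<\eta<1$, let $L$ be a positive integer, and let $H$ be as in Theorem~\ref{thm:simple2}. Suppose that
\[
K:=\frac{\eta}{\delta L}\ge10^5\qquad\text{and}\qquad\frac{32\sqrt L\,H}{\eta\log K}\le m\le n .
\]
Then a uniformly random $S\in\binom{[n]}{m}$ is $(L,\eta)$-lossless with probability at least $1-K^{-\eta m/8}$.
\end{theorem}

\begin{proof}
Put $u=\lfloor4\sqrt L\rfloor$ and $g=\lceil\eta m/2\rceil$, so that $g\log K\ge4uH$.

Let $D$ be a violator with $|D|\le L$. Then $\sum_{i\in S}|D_i|>\eta m|D|$. Choose independent uniform subsets $U_1,U_2\subseteq D$ of size $\lceil\sqrt{|D|}\rceil$, and let $X_i$ count the $x\in D_i\cap U_1$ with $\phi_i(x)\in U_2$. We have $\E X_i\ge|D_i|/|D|$. Since $\phi_i$ is injective, we also have $\E[X_i(X_i-1)]\le(\E X_i)^2$. By Cauchy-Schwarz,
\[
\Prob(X_i>0)\ge\frac{\E X_i}{1+\E X_i}\ge\frac{|D_i|}{2|D|}.
\]
Summing over $i\in S$, we find a tuple $(x_1,\dots,x_u)\in\C^u$ and $g$ coordinates $i\in S$, for each of which $x_j\sim_ix_{j'}$ for some $j<j'$. Call such a tuple a \emph{witness}.

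For a fixed tuple, at most $\binom u2\delta n\le8\delta Ln$ coordinates carry a collision. So the probability that a witness exists is at most
\[
N^u\binom mg(8\delta L)^g\le N^u(16e/K)^g .
\]

Now let $\C$ be linear of dimension $k$, and let $H=k\log(1/\delta)$. Then $g\ge ku$, because $K\le1/\delta$. List $S$ in random order. Fix $g$ positions in the list and a pair $j<j'$ for each of them. There are at most $\binom mg(8L)^g$ such patterns. Reveal the coordinates in these positions one at a time, and let $V\subseteq\C^u$ be the space of tuples that satisfy the equations $x_j[i]=x_{j'}[i]$ revealed so far.

Call a step \emph{idle} if its equation already holds on all of $V$, although some tuple in $V$ has $x_j\ne x_{j'}$. We can fix such a tuple before the step, and at most $n/2$ coordinates have been revealed. Hence a step is idle with conditional probability at most $2\delta$. If a witness has the given pattern, then it stays in $V$, so every step is idle or lowers $\dim V$. Thus at least $g-ku$ steps are idle, which has probability at most $2^g(2\delta)^{g-ku}\le(4\delta)^ge^{uH}$. Summing over patterns gives $e^{uH}(64e/K)^g$.

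For either choice of $H$, the failure probability is at most $e^{uH}K^{-g/2}\le K^{-g/4}$, as required.
\end{proof}

\subsection{Below the square root}

The next lemma chooses the roots. The coordinates that we discard will depend on the roots, so one choice must work for every small set of discarded coordinates.

\begin{lemma}\label{lem:roots}
Let $A\subseteq D\subseteq\C$ with $|D|=L$, and let $r,\Delta$ be positive integers with $r\Delta\le L\le r|A|$. Suppose that each $x\in A$ has a set $I(x)$ of $\Delta$ coordinates such that the codewords $\phi_i(x)$, $i\in I(x)$, are defined and distinct. Then there is $R\subseteq D$ with $|R|=r$ such that, for every set $F$ of at most $\Delta/16$ coordinates,
\[
\bigl|\{x\in A:\phi_i(x)\in R\text{ for some }i\in I(x)\setminus F\}\bigr|\ge\frac{r\Delta|A|}{8L}.
\]
\end{lemma}

\begin{proof}
Put $u=r|A|/L\ge1$, and choose $R$ uniformly. Let $A'$ be the set of $x\in A$ with $\phi_i(x)\in R$ for some $i\in I(x)$. Since $r\Delta\le L$,
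\[
\E|A'|\ge|A|\bigl(1-(1-r/L)^\Delta\bigr)\ge u\Delta/2 .
\]
Let $X_i$ count the $x\in A$ with $i\in I(x)$ and $\phi_i(x)\in R$. Then $\E X_i\le u$ and $\sum_i\E X_i=u\Delta$. Since $\phi_i$ is injective, $\E X_i^2\le\E X_i+(\E X_i)^2\le2u\,\E X_i$. Hence some choice of $R$ satisfies
\[
|A'|-\frac1{8u}\sum_iX_i^2\ge\frac{u\Delta}4 .
\]
Discarding $F$ removes at most $\sum_{i\in F}X_i$ elements from $A'$, and $X_i\le X_i^2/(8u)+2u$. So at least $u\Delta/4-2u|F|\ge u\Delta/8$ elements remain.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T>a\ge1$ and $L\ge1$ be integers, and let $0<\epsilon\le1$ and $0<\eta<1$. Put $b=T/a$ and $P=10^9T^4(\epsilon\eta)^{-2}$. Suppose that
\[
(P\delta L)^b\le L\,N^{-1-\epsilon}\qquad\text{and}\qquad P\,L^{\frac{b-1}{2b-1}}\le m\le n .
\]
Then a uniformly random $S\in\binom{[n]}{m}$ is $(L,\eta)$-lossless with probability at least $1-1/N$.
\end{theorem}

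\begin{proof}
Both hypotheses remain true when $L$ decreases, and every violator contains an inclusion-minimal one. It therefore suffices to assume $L\le N$ and to show that a minimal violator of size exactly $L$ exists with probability at most $N^{-2}$.

Define
\[
\mu=L^{\frac{b-1}{2b-1}},\qquad\kappa=\frac{\mu^2}{L}=L^{-\frac1{2b-1}},\qquad\nu=\Bigl(\frac\mu N\Bigr)^{1/b},\qquad\Lambda=160T^2\lceil1/\epsilon\rceil .
\]
Since $\mu\le\sqrt L\le\sqrt N$, we have
\begin{equation}\label{eq:identities}
L\kappa^b=N\nu^b=\mu,\qquad\kappa^{1-b}=\mu,\qquad\nu\le\nu^{1/a}\le N^{-1/(2T)} .
\end{equation}

Suppose first that $\kappa>1/(4\Lambda)$. Then $\sqrt L=\mu/\sqrt\kappa\le36T\mu/\epsilon$. The first hypothesis gives $K=\eta/(\delta L)\ge10^9N^{\epsilon/b}$, so $\log N/\log K\le T/\epsilon$. Hence Theorem~\ref{thm:birthday} applies with $H=\log N$, and it bounds the probability by $K^{-\eta m/8}\le N^{-4}$.

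From now on $\kappa\le1/(4\Lambda)$, and in particular $N\ge L\ge4\Lambda$. Set
\begin{gather*}
r=\lceil\mu\rceil,\qquad h=10T,\qquad J=T\lceil1/\epsilon\rceil r,\qquad f=hJ,\qquad\Delta=16f=\Lambda r,\\
w=\lceil2h\Delta/\eta\rceil,\qquad\Gamma=6(w/f)N^{\epsilon/b}.
\end{gather*}
We have $r\le2\mu$, $w\le19200\,T^3\mu/(\epsilon\eta)$ and $1\le\Gamma\le2880\,TN^{\epsilon/b}/\eta$. It follows that $Tw\le m/2$, that $r\Delta\le4\Lambda\kappa L\le L$, and that
\begin{equation}\label{eq:key}
2\Gamma w\delta r\le P\mu^2\delta N^{\epsilon/b}=\kappa\,(P\delta L)\,N^{\epsilon/b}\le\kappa(L/N)^{1/b}=\nu .
\end{equation}

\medskip\noindent\emph{Splitting into batches.}
After choosing $S$, choose disjoint sets $B_1,\dots,B_T\subseteq S$ of size $w$ uniformly at random. Call a set $D\subseteq\C$ of size $L$ \emph{rich} if, for every $x\in D$ and every $t$, we have $x\in D_i$ for at least $h\Delta$ coordinates $i\in B_t$.

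Suppose that $S$ has a minimal violator $D$ of size $L$, and fix one. Deleting $x$ from $D$ lowers the left side of (\ref{eq:lossless}) by $|\{i\in S:x\notin D_i\}|$, and lowers the right side by $(1-\eta)m$. By minimality, $x\in D_i$ for more than $\eta m$ coordinates $i\in S$. The number $X$ of these that lie in $B_t$ is hypergeometric, with mean at least $2h\Delta$. The standard bound $\Prob(X\le\E X/2)\le e^{-\E X/8}$ (see \cite[Theorems 2.1 and 2.10]{JLR00}) shows that $D$ fails to be rich with probability at most $TLe^{-h\Delta/4}$. This is at most $1/2$, because $\mu\ge L^{1/(2T)}$ gives $\log(2TL)\le4T\mu\le h\Delta/4$.

It is thus enough to show that a rich set exists with probability at most $2N^{-3}$. This event depends only on the batches, which we may generate by drawing $Tw\le n/2$ coordinates from $[n]$ without replacement. Conditioned on any of the other draws, a given draw lands in a given set $Q$ with probability at most $2|Q|/n$.

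\medskip\noindent\emph{The containers.}
Let $j_0=0$, and for $1\le t\le T$ let
\[
j_t=\begin{cases}j_{t-1}+1&\text{if }j_{t-1}\le b-1\quad\text{(a \emph{root step})},\\ j_{t-1}+1-b&\text{otherwise}\quad\text{(a \emph{spreading step})}.\end{cases}
\]
For $t\ge1$, the number $j_t$ lies in $(0,b]$, is a multiple of $1/a$, and differs from $t$ by a multiple of $b$. Hence $j_t\ge1/a$. Also $j_T=b$, since $T=ab$.

For $U,V\subseteq\C$, let $U\wedge_iV$ be the set of $x\in U$ such that $x\sim_iy$ for some $y\in V$. The distance of $\C$ gives
\begin{equation}\label{eq:distance}
\sum_{i\in[n]}|U\wedge_iV|\le\delta n|U||V| .
\end{equation}
A \emph{root sequence} is a tuple $(R_1,\dots,R_T)$ of $r$-element subsets of $\C$. Given one, we define $Y_0,\dots,Y_T\subseteq\C$, starting from $Y_0=\C$. At step $t$, put $(U,V)=(Y_{t-1},R_t)$ if it is a root step, and $(U,V)=(\C,Y_{t-1})$ if it is a spreading step. Call $i\in[n]$ \emph{heavy at step $t$} if $|U\wedge_iV|>\Gamma\delta|U||V|$, and let
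\[
Y_t=\bigcup_{i\in B_t\text{ not heavy}}U\wedge_iV .
\]
The set $Y_t$ depends only on $R_1,\dots,R_t$ and $B_1,\dots,B_t$. The set of coordinates that are heavy at step $t$ is determined before $B_t$ is drawn, and by (\ref{eq:distance}) it has size at most $n/\Gamma$.

By (\ref{eq:key}), $|Y_t|\le\Gamma w\delta|U||V|\le\nu|U||V|/(2r)$. The last expression equals $\frac12\nu|Y_{t-1}|$ at a root step. At a spreading step it is at most $\frac12\nu^{1-b}|Y_{t-1}|$, because $N/r\le\nu^{-b}$. By induction,
\begin{equation}\label{eq:small}
|Y_t|\le2^{-t}N\nu^{j_t}\qquad(0\le t\le T).
\end{equation}

\begin{claim}\label{claim:good}
With probability at least $1-2N^{-3}$, the following hold for every root sequence and every $t$.
\begin{enumerate}[(i)]
\item No two distinct codewords agree on $h$ coordinates of $B_t$.
\item Fewer than $f$ coordinates of $B_t$ are heavy at step $t$.
\item If $t$ is a spreading step, there is $F\subseteq B_t$ with $|F|\le f$ such that each codeword lies in $\C\wedge_iY_{t-1}$ for fewer than $h$ coordinates $i\in B_t\setminus F$.
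\end{enumerate}
\end{claim}

\begin{proof}
By (\ref{eq:key}) and (\ref{eq:identities}), property (i) fails with probability at most
\[
TN^2(2w\delta)^h/h!\le N^2\nu^h\le N^{-3}.
\]

Now fix a root sequence and a step $t$, and condition on $B_1,\dots,B_{t-1}$. Property (ii) fails with probability at most
\[
\binom wf\Bigl(\frac2\Gamma\Bigr)^f\le\Bigl(\frac{2ew}{f\Gamma}\Bigr)^f\le N^{-\epsilon f/b}\le N^{-4Tr}.
\]

For (iii), call an $h$-element set $I\subseteq B_t$ a \emph{star} if some codeword, its center, lies in $\C\wedge_iY_{t-1}$ for all $i\in I$. If a maximal family of disjoint stars has fewer than $J$ members, we can take $F$ to be its union. So we bound the probability that there are $J$ disjoint stars. A fixed codeword lies in $\C\wedge_iY_{t-1}$ for at most $\delta n|Y_{t-1}|$ coordinates $i\in[n]$. By (\ref{eq:key}), (\ref{eq:small}) and (\ref{eq:identities}),
\[
2w\delta|Y_{t-1}|\le\frac\nu\mu N\nu^{j_{t-1}}=\nu^{j_t}\le\nu^{1/a}\le N^{-1/(2T)} .
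\]
Summing over the $J$ centers and over the positions of the $hJ$ draws, the probability is at most
\[
\bigl(N(2w\delta|Y_{t-1}|)^h\bigr)^J\le N^{-4J}\le N^{-4Tr}.
\]

There are at most $N^{Tr}$ root sequences. So (ii) or (iii) fails for some sequence and some $t$ with probability at most $2TN^{-3Tr}\le N^{-3}$, where we use $2T\le N$ and $T\ge2$.
\end{proof}

\noindent\emph{Trapping a rich set.}
Suppose that (i)--(iii) hold and that $D$ is rich. We choose $R_1,\dots,R_T$ in turn so that
\begin{equation}\label{eq:large}
|D\cap Y_t|\ge L\kappa^{j_t}\qquad(0\le t\le T).
\end{equation}
This holds for $t=0$. Assume it for $t-1$, and let $A=D\cap Y_{t-1}$. For each $x\in A$, the codeword $\phi_i(x)$ is defined for at least $h\Delta$ coordinates $i\in B_t$, and by (i) each value occurs fewer than $h$ times. So we may pick $I(x)\subseteq B_t$ of size $\Delta$ on which these values are distinct.

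Suppose that $t$ is a root step. Then $r|A|\ge\mu L\kappa^{b-1}=L$, so Lemma~\ref{lem:roots} applies. Let $R_t$ be the set it provides. By (ii), fewer than $f=\Delta/16$ coordinates of $B_t$ are heavy for this choice. Taking these as the discarded set, every element counted in the lemma lies in $D\cap Y_t$. Hence
\[
|D\cap Y_t|\ge\frac{r\Delta|A|}{8L}\ge\kappa|A| .
\]

Suppose that $t$ is a spreading step. Choose $R_t$ arbitrarily, and let $F$ be as in (iii). Consider the pairs $(y,i)$ such that $y\in A$, $i\in I(y)\setminus F$ and $i$ is not heavy. There are at least $(\Delta-2f)|A|\ge\Delta|A|/2$ of them. For each pair, $\phi_i(y)$ lies in $\C\wedge_iY_{t-1}$, and so in $D\cap Y_t$. By (iii) and the injectivity of each $\phi_i$, a codeword arises from fewer than $h$ pairs. Hence
\[
|D\cap Y_t|\ge\frac{\Delta|A|}{2h}\ge\mu|A|=\kappa^{1-b}|A| .
\]

This proves (\ref{eq:large}). Since $j_T=b$, the bounds (\ref{eq:small}) and (\ref{eq:large}) now give
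\[
\mu=L\kappa^b\le|D\cap Y_T|\le|Y_T|\le2^{-T}N\nu^b<\mu,
\]
a contradiction. So no rich set exists when (i)--(iii) hold, and the theorem follows from Claim~\ref{claim:good}.
\end{proof}

It remains to pass from expansion to list recovery. This is a standard count; compare \cite[Lemma 2.1]{HS26}.

\begin{proof}[Proof of Theorems~\ref{thm:simple} and~\ref{thm:simple2}]
Put
\[
L=\Bigl\lfloor\frac{1+\alpha}{1-\rho}\,\ell\Bigr\rfloor+1,\qquad\eta=\frac{\alpha(1-\rho)}3,
\]
so that $\ell<L\le3\ell/(1-\rho)$. Suppose that $S$ is $(L,\eta)$-lossless. Since $\eta<1/2$, applying (\ref{eq:lossless}) to pairs shows that $\C_S$ has $N$ codewords. If a set $D$ of $L$ codewords each missed some fixed lists of size at most $\ell$ in at most $\rho m$ coordinates of $S$, we would have
\[
\sum_{i\in S}|D[i]|\le\ell m+\rho mL<\Bigl(\frac{1-\rho}{1+\alpha}+\rho\Bigr)mL\le(1-\eta)mL,
\]
which is impossible. So $\C_S$ is list recoverable as claimed.

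For Theorem~\ref{thm:simple2}, take $c$ so large that $\delta\ell\le1/c$ implies $\eta/(\delta L)\ge(\delta\ell)^{-1/2}\ge10^5$. After increasing $c$ if necessary, Theorem~\ref{thm:birthday} gives the result.

For Theorem~\ref{thm:simple}, let $a=\lceil4/\epsilon\rceil$, $T=\lfloor ab\rfloor$ and $b'=T/a$. Then $1<b'\le b$ and $b'/b\ge1-\epsilon/4$. We apply Theorem~\ref{thm:main} with $b'$ and $\epsilon/2$ in place of $b$ and $\epsilon$. Since $T\le ab$, we can choose $c=c(\rho,\alpha,\epsilon)$ so that $PL\le cb^4\ell$. Then
\[
(P\delta L)^{b'}\le\bigl(\ell N^{-1-\epsilon}\bigr)^{b'/b}\le LN^{-1-\epsilon/2}
\qquad\text{and}\qquad
PL^{\frac{b'-1}{2b'-1}}\le cb^4\ell^{\frac{b-1}{2b-1}}\le m .
\]
These are the two hypotheses of Theorem~\ref{thm:main}.
\end{proof}

\section{Upper bound}\label{sec:upper}

We now bound the rate of random Reed-Solomon codes for lists of size $\Omega(q)$. The examples in~\cite{LP20} are sums of arithmetic progressions. Ours are subspaces over a subfield, as are those of~\cite{GR06}, but they are chosen to suit the random evaluation set.

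\begin{theorem}\label{thm:upper}
Let $p$ be a prime power and $q=p^s$. Let $r,m$ be positive integers with
\[
160\le r\le s\qquad\text{and}\qquad m\le\frac{r^2}{40(s-r+21)} .
\]
Let $S$ be a uniformly random $m$-element subset of $\F_q$. With probability at least $1-r^2p^{-r/4}$, there is an $\F_p$-subspace $D$ of polynomials of degree at most one, with $|D|=p^r$, that takes at most $p^{r-1}$ values at every point of $S$.
\end{theorem}

\begin{proof}
Put $K=q/p^r$. A \emph{tuple} will mean an $r$-tuple $\mathbf f=(f_1,\dots,f_r)$ of polynomials of degree at most one over $\F_q$. Spans and independence are over $\F_p$. For $z\in\F_q$, let
\[
X_{\mathbf f}(z)=\Bigl|\Bigl\{v\in\F_p^r\setminus\{0\}:\sum_jv_jf_j(z)=0\Bigr\}\Bigr| .
\]
We want an independent tuple with $X_{\mathbf f}(z)>0$ for all $z\in S$, since its span is then the required $D$.

\begin{claim}\label{claim:poor}
Let $W\subseteq\F_q$ have size $\omega q$, where $\omega\ge p^{-r/4}$. Call a tuple \emph{poor} if it is independent and $\sum_{z\in W}X_{\mathbf f}(z)\le\omega p^r/100$. At most a $2p^{-r^2/20}$ fraction of all tuples are poor.
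\end{claim}

\begin{proof}
For $r/2\le j<r$, let $V_j$ be the span of $f_1,\dots,f_j$. Let $Z_j$ count the pairs $(z,g)$ with $z\in W$, $g\in f_{j+1}+V_j$ and $g(z)=0$. Call $j$ \emph{low} if $Z_j<\omega p^j/2$.

Choose $\mathbf f$ uniformly, and condition on independent values of $f_1,\dots,f_j$. Let $k_z$ be the number of elements of $V_j$ that vanish at $z$. A nonzero element has at most one root, so $\sum_{z\in W}k_z\le\omega q+p^j$. The contribution of $z$ to $Z_j$ is $0$ or $k_z$, and has mean $p^j/q$. These contributions are pairwise independent, because the values of $f_{j+1}$ are. Therefore $\E Z_j=\omega p^j$ and
\[
\frac{\operatorname{Var}Z_j}{(\E Z_j)^2}\le\frac{(\omega q+p^j)\,p^j/q}{\omega^2p^{2j}}=\frac1{\omega p^j}+\frac1{\omega^2q}\le2p^{-r/4}.
\]
By Chebyshev's inequality, $j$ is low with conditional probability at most $8p^{-r/4}$. So the probability that $\mathbf f$ is independent and has at least $r/4$ low indices is at most
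\begin{equation}\label{eq:low}
2^r(8p^{-r/4})^{r/4}\le p^{2r-r^2/16}\le p^{-r^2/20}.
\end{equation}

Whether a tuple is poor depends only on its span. Take a uniformly random ordered basis of the span of a poor tuple. Every fixed nontrivial combination of the basis vectors is a uniform nonzero element of the span, so
\[
\E Z_j\le p^j\cdot\frac{\omega p^r}{100(p^r-1)}\le\frac{\omega p^j}{50}.
\]
Thus each $j$ fails to be low with probability at most $1/25$. With probability at least $1/2$, at most $r/25$ indices fail, and then at least $\lfloor r/2\rfloor-r/25\ge r/4$ indices are low. So at least half of the poor tuples are counted in (\ref{eq:low}).
\end{proof}

For uniform $\mathbf f$ and fixed $z$, the values $f_j(z)$ are independent and uniform in $\F_q$. Treating proportional and non-proportional pairs of vectors $v$ separately gives
\[
\E X_{\mathbf f}(z)^2\le p^{r+1}/q+p^{2r}/q^2\le2p/K .
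\]
Also, $\mathbf f$ is dependent with probability at most $p^r/q^2\le1/4$. Let $\mathcal F_0$ be the set of independent tuples with $\sum_zX_{\mathbf f}(z)^2\le8pq/K$. By Markov's inequality, it has density at least $1/2$ among all tuples.

Put $\zeta=4p^{-r^2/20}$, and let $\mathcal F\subseteq\mathcal F_0$ have density at least $\zeta$ among all tuples. Define
\[
W(\mathcal F)=\Bigl\{z:\E_{\mathbf f\in\mathcal F}X_{\mathbf f}(z)<\frac1{200K}\Bigr\},\qquad\mathcal F^z=\{\mathbf f\in\mathcal F:X_{\mathbf f}(z)>0\}.
\]
Then $|W(\mathcal F)|<p^{-r/4}q$. Otherwise, by Claim~\ref{claim:poor}, at least half of $\mathcal F$ would not be poor for $W=W(\mathcal F)$. This would give $\sum_{z\in W}\E_{\mathbf f\in\mathcal F}X_{\mathbf f}(z)\ge|W|/(200K)$, contrary to the definition of $W$. Moreover, by Cauchy-Schwarz,
\begin{equation}\label{eq:shrink}
\sum_{z\notin W(\mathcal F)}\frac{|\mathcal F|}{|\mathcal F^z|}\le(200K)^2\sum_z\E_{\mathbf f\in\mathcal F}X_{\mathbf f}(z)^2\le320000\,pKq .
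\end{equation}

Reveal the points $z_1,\dots,z_m$ of $S$ in random order. Since $m\le q/2$, each $z_t$ takes any given value with conditional probability at most $2/q$. At step $t$, abort if $z_t\in W(\mathcal F_{t-1})$. Otherwise set $\mathcal F_t=\mathcal F_{t-1}^{z_t}$, and abort if its density is less than $\zeta$.

At each step, the first kind of abort has probability at most $2p^{-r/4}$. For the second kind, let $M_t$ be the reciprocal of the density of $\mathcal F_t$ if this set gets defined, and let $M_t=0$ otherwise. By (\ref{eq:shrink}),
\[
\E M_t\le640000\,pK\,\E M_{t-1}\le p^{s-r+21}\,\E M_{t-1},
\]
so $\E M_t\le2p^{r^2/40}$ for $t\le m$. Hence $\Prob(M_t>1/\zeta)\le8p^{-r^2/40}$. The total probability of aborting is at most $10mp^{-r/4}\le r^2p^{-r/4}$. If we never abort, any tuple in $\mathcal F_m$ has the required property.
\end{proof}

Fix $p\ge3$ and $0<\beta\le1$, let $s\to\infty$, and take the largest $r$ with $p^r\le\beta q/10$. Then $s-r$ is constant, so the theorem applies for all $m$ up to a constant multiple of $\log^2q$. The set $D$ lies in the degree-$d$ Reed-Solomon code for every $d\ge1$, and it has at most $m|D|/3$ neighbors in the graph of Section~\ref{sec:expanders}. To get a set of size exactly $\lfloor\beta q\rfloor$, take a union of cosets of $D$ and fewer than $|D|$ other codewords. It expands by a factor of at most $(1/3+1/10+o(1))m<m/2$. Over these fields, then, the expansion conjectured in~\cite{LP20} at rate $\Omega_d(1/\log q)$ requires rate $O_d(1/\log^2q)$. The argument says nothing about prime $q$.

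\section{Open problems}

The main open problem is the endpoint $\ell=\Omega(q)$ for Reed-Solomon codes of constant degree. There, each root step increases the density of a bad set by only a constant factor, and the best upper bound we know for a random evaluation set is still $O(\sqrt q\log q)$. Are $O_d(\log^2q)$ random points enough over every field? Does the conjecture of Lund and Potukuchi hold over prime fields?

Second, we do not know whether the exponent $(b-1)/(2b-1)$ is optimal for any fixed $b>1$. In particular, can a random degree-one Reed-Solomon code over a field of size $\operatorname{poly}(\ell)$ have length $o(\ell^{1/3})$ and output lists of size $O(\ell)$?

Finally, our polynomial gain disappears when the degree is large. It would be interesting to reach rate $\ell^{-1/2+\Omega(1)}$, with an exponent independent of the degree, over fields of size $m\cdot\operatorname{poly}(\ell)$.

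\begin{thebibliography}{99}

\bibitem{AGL24} O. Alrabiah, V. Guruswami and R. Li. Randomly punctured Reed-Solomon codes achieve list-decoding capacity over linear-sized fields. In \emph{STOC}, 2024.

\bibitem{BCDZ26} J. Brakensiek, Y. Chen, M. Dhar and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp-Lieb inequalities. In \emph{STOC}, 2026. arXiv:2510.13775.

\bibitem{BC18} B. Bukh and D. Conlon. Rational exponents in extremal graph theory. \emph{J. Eur. Math. Soc.} 20, 2018.

\bibitem{CFKR15} A. Coja-Oghlan, U. Feige, M. Krivelevich and D. Reichman. Contagious sets in expanders. In \emph{SODA}, 2015. arXiv:1306.2465.

\bibitem{FKS22} A. Ferber, M. Kwan and L. Sauermann. List-decodability with large radius for Reed-Solomon codes. \emph{IEEE Trans. Inform. Theory} 68, 2022. arXiv:2012.10584.

\bibitem{GST23} E. Goldberg, C. Shangguan and I. Tamo. List-decoding and list-recovery of Reed-Solomon codes beyond the Johnson radius for every rate. \emph{IEEE Trans. Inform. Theory} 69, 2023. arXiv:2105.14754.

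\bibitem{GLSTW24} Z. Guo, R. Li, C. Shangguan, I. Tamo and M. Wootters. Improved list-decodability and list-recoverability of Reed-Solomon codes via tree packings. \emph{SIAM J. Comput.} 53(2):389--430, 2024.

\bibitem{GZ23} Z. Guo and Z. Zhang. Randomly punctured Reed-Solomon codes achieve the list decoding capacity over polynomial-size alphabets. In \emph{FOCS}, 2023. arXiv:2304.01403.

\bibitem{GR06} V. Guruswami and A. Rudra. Limits to list decoding Reed-Solomon codes. \emph{IEEE Trans. Inform. Theory} 52(8):3642--3649, 2006.

\bibitem{HS26} I. M. Hair and A. Sahai. List recovery for random low-rate linear codes. arXiv:2605.30101, 2026.

\bibitem{JLR00} S. Janson, T. {\L}uczak and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{JST22} O. Janzer, B. Sudakov and I. Tomon. Small subgraphs with large average degree. arXiv:2207.02170, 2022.

\bibitem{KW82} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.

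\bibitem{LMS25} M. Levi, J. Mosheiff and N. Shagrithaya. Random Reed-Solomon codes and random linear codes are locally equivalent. In \emph{FOCS}, 2025.

\bibitem{LP20} B. Lund and A. Potukuchi. On the list recoverability of randomly punctured codes. In \emph{APPROX/RANDOM}, 2020. arXiv:2005.02478.

\bibitem{RW14} A. Rudra and M. Wootters. Every list-decodable code for high noise has abundant near-optimal rate puncturings. In \emph{STOC}, 2014.

\end{thebibliography}

\end{document}
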